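# Necessity of the Gradient Dominance Condition for Dimension-Free Deterministic Methods on Stable Classes of Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal Polyak–Łojasiewicz (gradient dominance) condition is sufficient for linear convergence with constants independent of the dimension. We prove a converse for arbitrary deterministic methods that use gradient, value and proximal oracles. Consider a class of composite problems with uniform curvature bounds that is stable under rigid motions and under adding an independent $\sigma$-strongly convex problem. If some method reduces the objective gap by a fixed factor with $N$ gradients in every dimension, then the class satisfies the gradient dominance condition with an explicit constant. Under generalized smoothness with error $\delta$, the condition holds up to $O(\delta)$. For stable convex classes with $L$-Lipschitz gradients the estimate is sharp in order, and the accelerated complexity $O(\sqrt{L/\sigma})$ is attainable exactly when the gradient dominance constant is of order $\sigma$. These results follow from a lower estimate that applies to each individual problem and starting point once a suitable strongly convex summand is added.

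## 1. Introduction

Strong convexity gives gradient-type methods a linear rate that does not depend on the dimension, and many weaker conditions are known to preserve this property [2, 3]. Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev [4] motivate their work by the search for the widest class of problems on which such a rate is possible. We answer this question for classes with a natural stability property.

We consider composite problems
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d},\qquad F^*=\inf F>-\infty. \tag{1}$$
Here $g$ is proper, closed and convex, and $f$ is differentiable and satisfies
$$-\frac\nu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2+\delta\qquad\forall x,y. \tag{2}$$
The constants $L>0$ and $\nu\ge0$ are fixed. A *problem* is a triple $P=(f,g,\delta)$ with $\delta\ge 0$. Any $f$ with an $L$-Lipschitz gradient satisfies (2) with $\nu=L$ and $\delta=0$. The case $\nu=0$, $\delta>0$ covers convex functions with Hölder gradients. A problem is *$\sigma$-strongly convex* if (2) holds with $\sigma$ in place of $-\nu$. This is the $(\delta,L,\sigma)$-oracle inequality of [5] with exact values.

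For $x\in\operatorname{dom}g$ put
$$\mathcal D_g(x,\alpha)=-2\alpha\min_y\Big[\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2+g(y)-g(x)\Big].$$
This quantity is nondecreasing in $\alpha$ [2, Lemma 1]. The gradient dominance condition [1, 2] is
$$\tfrac12\mathcal D_g(x,L)\ge\mu\,(F(x)-F^*)\qquad\forall x\in\operatorname{dom}g. \tag{3}$$
By (2), the proximal gradient step $x\mapsto x^+$ of length $1/L$ satisfies
$$F(x^+)\le F(x)-\frac1{2L}\mathcal D_g(x,L)+\delta. \tag{4}$$
Thus (3) gives linear convergence up to the level $L\delta/\mu$ [2, 4].

The converse statements known to us concern a prescribed method. Linear convergence of the gradient method implies quadratic growth for convex problems [3] and gradient dominance for smooth problems [6]. The lower bounds in [7, 8] apply to general methods, but they construct particular hard functions inside a class where gradient dominance is already assumed. Neither kind of result excludes a different method that is fast on a class where (3) fails.

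Such methods do exist. The functions $f(x)=\sqrt{1+\|x-a\|^2}$ violate (3), yet one oracle call gives the minimizer $a=x-f(x)\nabla f(x)$. Adaptive long steps give a nearly linear local rate under quartic growth [9]. Some assumption on the class is therefore needed.

The *direct sum* $P_1\oplus P_2$ has smooth part $f_1(x_1)+f_2(x_2)$, composite part $g_1(x_1)+g_2(x_2)$ and error $\delta_1+\delta_2$. A *rigid motion* of a problem is an isometric change of its variables.

**Definition 1.** Let $0<\sigma<L$. A nonempty class $\mathcal C$ of problems is *$\sigma$-stable* if it contains all rigid motions of $P\oplus Q$ whenever $P\in\mathcal C$ and $Q$ is $\sigma$-strongly convex. If all problems in $\mathcal C$ have $g=0$, or all have $\delta=0$, only summands $Q$ with the same property are required.

The usual relaxations of strong convexity define stable classes. Examples are quadratic growth, error bounds, the restricted secant inequality, quasi-strong convexity and (3) itself. Each is given by an invariant inequality that adds up over direct sums.

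**Definition 2.** An *$N$-step method* is any deterministic algorithm that starts from $x_0\in\operatorname{dom}g\subset\mathbb R^d$ and outputs a point $\hat x$. It may make at most $N$ evaluations of $\nabla f$, and at most $N+d/2$ evaluations of $f$, $g$ or $\operatorname{prox}_{\gamma g}$ with arbitrary $\gamma>0$. The query points are arbitrary. The method may know the entire problem up to an orthogonal change of variables about $x_0$.

We study guarantees of the form
$$F(\hat x)-F^*\le\rho\,(F(x_0)-F^*)+K\delta,\qquad \rho<1,\quad K\ge0, \tag{5}$$
where $N,\rho,K$ are the same for all problems of the class and all starting points. Any uniform linear estimate for the gap, such as that of [4, Theorem 1], implies (5).

Our results are the following.

- To any problem one can add a strongly convex summand so that no $N$-step method guarantees more than an explicit multiple of the progress of one proximal point step (Theorem 1). In this sense the fast gradient method is optimal, up to an absolute constant, on each convex problem with $\delta=0$ (Corollary 1).
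- On a stable class, some method achieves (5) if and only if (3) holds up to a term $O(\delta)$ (Theorem 2 and Corollary 2).
- For stable convex classes with $\delta=0$, the resulting lower bound is sharp in order. It identifies the classes to which the accelerated rate of strongly convex optimization extends (Theorem 3).
- For $g=0$ and $\delta=0$, necessity extends to randomized methods that tolerate an arbitrarily small oracle error (Theorem 4).
- For deterministic methods with a slightly weaker oracle, a qualitative converse holds without strongly convex summands, on the class generated by one problem with a Lipschitz gradient (Theorem 5).

The main construction places a copy of the given problem on every link of a chain with geometrically decreasing weights. The chain is strongly convex, but for $N$ steps its light end responds to the oracle exactly as the given problem does. A method therefore cannot move in the given problem without displacing the chain.

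Chains and resisting oracles come from [10, 11], and the slow spread of information along a path is also used in distributed optimization [12]. Complexity bounds for individual functions were studied for stochastic convex problems in [13]. An analogous theorem in probability states that dimension-free concentration forces a Poincaré inequality [14].

## 2. A Lower Estimate for an Individual Composite Problem

Fix $0<\sigma<L$ and $N\ge1$, and put
$$t=\sqrt{\frac{\sigma+\nu}{L+\nu}},\qquad q=\frac{1+t}{1-t},\qquad 
\Gamma=\begin{cases}5q^{N+1},&\nu=0,\\ 5(1+2\nu/\sigma)\,q^{2N+2},&\nu>0.\end{cases}$$
We measure the progress of a proximal point step from $x_0$ by
$$M(s)=F(x_0)-\inf_u\Big[F(u)+\frac s2\|u-x_0\|^2\Big]\ge0 .$$
The function $F+\frac\nu2\|\cdot-x_0\|^2$ is convex. Replacing $u$ by $x_0+\alpha(u-x_0)$ therefore gives
$$M(\nu+\alpha s)\le\frac1\alpha M(\nu+s),\qquad 0<\alpha\le1,\quad s>0. \tag{6}$$

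**Theorem 1.** *Let $P=(f,g,\delta)$ be a problem on $\mathbb R^m$, let $x_0\in\operatorname{dom}g$, and let $d\ge8(N+1)m$. There are a $\sigma$-strongly convex problem $Q$ on $\mathbb R^{d-m}$ and a feasible point $y_0$ of $Q$ with the following properties.*

*(i) The error of $P\oplus Q$ is at most $\Gamma\delta$. If $g=0$, the composite part of $Q$ is zero.*

*(ii) For every $N$-step method there is a rigid motion of $P\oplus Q$, taking $(x_0,y_0)$ to the starting point $0$, whose objective $\hat F$ satisfies*
$$\hat F(0)-\hat F(\hat x)\le\Gamma M(\sigma+\nu)\le\frac\Gamma{2\sigma}\,\mathcal D_g(x_0,\sigma). \tag{7}$$

**Proof.** The second inequality in (7) follows from the left inequality in (2). For the rest, translate $x_0$ to $0$. Additive constants play no role, so we compute with $f(0)=g(0)=0$.

*Step 1: the chain.* Put $n=2N+2$ and $\theta=(1+t)/2$. Let $b=q^{-N-1}$ if $\nu=0$, and $b=1+2\nu/\sigma$ otherwise. Choose weights $b_k$ proportional to $q^{-2k}$, $1\le k\le n$, and normalize them so that
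$$\sum_{k=N+2}^nb_k=b,\qquad\text{and hence}\qquad\sum_{k=1}^{N+1}b_k=bq^{2N+2}. \tag{8}$$
Set $b_{n+1}=0$ and $a_k=(1-\theta)b_k+\theta b_{k+1}$.

For $u=(u_1,\dots,u_n)\in(\mathbb R^m)^n$, write $u_0=0$ and $\bar u_k=\theta u_{k-1}+(1-\theta)u_k$. Define
$$A(u)=\sum_{k=1}^nb_k\|\bar u_k\|^2,\qquad S(u)=\theta(1-\theta)\sum_{k=1}^nb_k\|u_k-u_{k-1}\|^2 .$$
We give $(\mathbb R^m)^n$ the Euclidean norm
$$\|u\|^2=\sum_{k=1}^na_k\|u_k\|^2=\sum_{k=1}^nb_k\big[\theta\|u_{k-1}\|^2+(1-\theta)\|u_k\|^2\big]=A(u)+S(u).$$
Gradients and proximal maps on this space refer to this norm. The smooth and composite parts of the chain are
$$w(u)=\sum_{k=1}^nb_kf(\bar u_k)+\frac L2S(u),\qquad r(u)=\sum_{k=1}^na_kg(u_k).$$

*Step 2: strong convexity.* Let $Z^2=\sum_kb_k\|u_k\|^2$. Since $u_0=0$, we have $\sum_kb_k\|u_{k-1}\|^2\le Z^2/q^2$. The triangle inequality gives
$$\sqrt{A(u)}\le\Big(1-\theta+\frac\theta q\Big)Z=(1-t)Z,$$
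$$\sqrt{S(u)}\ge\sqrt{\theta(1-\theta)}\Big(1-\frac1q\Big)Z=t\sqrt{\frac{1-t}{1+t}}\,Z .$$
Hence $(1-t^2)S\ge t^2A$, which is the same as
$$(L-\sigma)\,S(u)\ge(\sigma+\nu)\,A(u). \tag{9}$$
Apply (2) to each term of $w$:
$$\frac{LS(v)-\nu A(v)}2\le w(u+v)-w(u)-\langle\nabla w(u),v\rangle\le\frac L2\|v\|^2+\delta\sum_kb_k .$$
By (9), the left side is at least $\frac\sigma2\|v\|^2$. So the chain is $\sigma$-strongly convex, with the same constant $L$.

Let $Q$ be the direct sum of the chain and the function $\frac L2\|\cdot\|^2$ in $d-(n+1)m$ further variables, and let $y_0=0$. Since $1+\sum_kb_k=1+b+bq^{2N+2}\le\Gamma$, statement (i) holds.

*Step 3: the light end copies $P$.* On $E=\mathbb R^m\times(\mathbb R^m)^n$ put
$$\varphi(x,u)=f(x)+w(u),\qquad\psi(x,u)=g(x)+r(u),$$
and consider the increasing subspaces
$$V_j=\{(x,u):u_k=x\text{ for all }k>j\},\qquad j\ge0.$$
The $k$-th component of $\nabla w(u)$ is
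$$\frac{(1-\theta)b_k\nabla f(\bar u_k)+\theta b_{k+1}\nabla f(\bar u_{k+1})}{a_k}+L\theta(1-\theta)\,\frac{b_k(u_k-u_{k-1})+b_{k+1}(u_k-u_{k+1})}{a_k},$$
where terms containing $b_{n+1}$ are omitted. It equals $\nabla f(x)$ whenever $u_k$ and its neighbours equal $x$. The map $\operatorname{prox}_{\gamma\psi}$ applies $\operatorname{prox}_{\gamma g}$ to $x$ and to each $u_k$. Consequently
$$\nabla\varphi(V_j)\subset V_{j+1},\qquad\operatorname{prox}_{\gamma\psi}(V_j)\subset V_j,\qquad\nabla\varphi(0)\in V_0. \tag{10}$$

*Step 4: the objective on $V_N$.* By convexity of $g$,
$$r(u)=\sum_kb_k\big[\theta g(u_{k-1})+(1-\theta)g(u_k)\big]\ge\sum_kb_kg(\bar u_k).$$
Together with (9), this yields
$$(\varphi+\psi)(x,u)\ge F(x)+\sum_{k=1}^nb_k\Big[F(\bar u_k)+\frac{\sigma+\nu}2\|\bar u_k\|^2\Big].$$
On $V_N$ we have $\bar u_k=x$ for $k\ge N+2$. Group these terms with $F(x)$ and use (8):
$$-\inf_{V_N}(\varphi+\psi)\le(1+b)\,M\Big(\frac{b(\sigma+\nu)}{1+b}\Big)+bq^{2N+2}M(\sigma+\nu).$$

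If $\nu=0$, apply (6) with $\alpha=b/(1+b)$. The right side is then at most $[(1+b)^2/b+bq^{2N+2}]\,M(\sigma)$.

If $\nu>0$, the first argument of $M$ equals $\nu+\sigma/2$. By (6), the right side is at most $[2(1+b)+bq^{2N+2}]\,M(\sigma+\nu)$.

In both cases the bracket is at most $\Gamma$, so
$$\inf_{V_N}(\varphi+\psi)\ge-\Gamma M(\sigma+\nu). \tag{11}$$

*Step 5: the resisting oracle.* For a linear isometry $U:E\to\mathbb R^d$ put
$$\hat f(z)=\frac L2\|z\|^2+h(U^*z),\qquad\hat g(z)=\psi(U^*z),\qquad\text{where }h=\varphi-\frac L2\|\cdot\|^2. \tag{12}$$
This problem is a rigid motion of $P\oplus Q$. With $v=U^*z$ we have
$$\nabla\hat f(z)=Lz+U\nabla h(v),\qquad\operatorname{prox}_{\gamma\hat g}(z)=z+U\big(\operatorname{prox}_{\gamma\psi}(v)-v\big).$$

We define $U$ while the method runs, beginning with an arbitrary isometry on $V_0$. Whenever $U$ is extended, the new orthogonal directions are mapped orthogonally to all query points seen so far.

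Suppose that $j$ gradient calls have been answered and $U$ is defined on $V_j$. For the next query $z$, the extension rule ensures that $U^*z$ lies in $V_j$ and is already determined. By (10), a value or proximal call can be answered at once. A gradient call can be answered after extending $U$ to $V_{j+1}$.

At the end, extend $U$ to $E$ by the same rule, treating $\hat x$ as one more query. There is enough room, because
$$\dim E+2N+d/2+1\le 4(N+1)m+d/2\le d.$$
All answers are exact for the resulting problem, and $U^*\hat x\in V_N$. Since $\hat F(\hat x)\ge(\varphi+\psi)(U^*\hat x)$ and $\hat F(0)=0$, (11) proves (7). ∎

Now let $\nu=\delta=0$. We use the following property of the fast proximal gradient method with constant step (FISTA) [15]. After $k$ steps from any point $z$, its iterate $y_k$ satisfies
$$F(y_k)\le F(u)+\frac{2L}{(k+1)^2}\|u-z\|^2\qquad\forall u. \tag{13}$$
This estimate is usually stated for a minimizer $u$, but for a constant step its proof does not use optimality of $u$. The method commutes with rigid motions and acts separately on the summands of a direct sum.

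**Corollary 1.** *Let $\nu=\delta=0$ and $\sigma=L/(N+1)^2$. Fix a problem $P$ and a feasible point $x_0$. Consider all rigid motions of the problems $P\oplus Q$, started at $(x_0,y_0)$, where $Q$ is $\sigma$-strongly convex with zero error and $y_0$ is feasible. On each of them, $N$ steps of FISTA decrease the objective by at least $M(\sigma)/4$. No $N$-step method guarantees a decrease greater than $45M(\sigma)$ on all of them.*

**Proof.** By (13) and (6), FISTA gains at least $M(4\sigma)\ge M(\sigma)/4$ on $P$. By (13) with $u=y_0$, it loses nothing on $Q$. The second claim follows from Theorem 1, since $q^{N+1}=(1+2/N)^{N+1}\le9$. ∎

## 3. Necessity of the Gradient Dominance Condition

**Theorem 2.** *Let $\mathcal C$ be a $\sigma$-stable class on which some $N$-step method guarantees (5). Then every problem in $\mathcal C$ satisfies*
$$\tfrac12\mathcal D_g(x,\alpha)\ge\mu\,(F(x)-F^*)-K\sigma\delta,\qquad\mu=\frac{(1-\rho)\,\sigma}\Gamma, \tag{14}$$
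*for all $x\in\operatorname{dom}g$ and all $\alpha\ge\sigma$.*

**Proof.** Apply Theorem 1 with $x_0=x$. The resulting problem belongs to $\mathcal C$. Its initial gap is at least $F(x)-F^*$, and its error is at most $\Gamma\delta$. By (5) and (7),
$$(1-\rho)(F(x)-F^*)-K\Gamma\delta\le\hat F(0)-\hat F(\hat x)\le\frac\Gamma{2\sigma}\mathcal D_g(x,\sigma).$$
This is (14) for $\alpha=\sigma$. Monotonicity of $\mathcal D_g$ gives the general case. ∎

Inequality (14) covers values of $\alpha$ below $L$. A strengthening of (3) of this kind is assumed in the analysis of the adaptive method in [4].

**Corollary 2.** *For a $\sigma$-stable class $\mathcal C$ the following are equivalent.*

*(i) For some $N$, $\rho<1$ and $K$, some $N$-step method guarantees (5) on $\mathcal C$.*

*(ii) For some $\mu\in(0,L]$ and $C\ge0$, every problem in $\mathcal C$ satisfies $\frac12\mathcal D_g(x,L)\ge\mu(F(x)-F^*)-C\delta$ on $\operatorname{dom}g$.*

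*(iii) For some $\mu\in(0,L]$ and $C\ge0$, the proximal gradient method satisfies, on all of $\mathcal C$,*
$$F(x_k)-F^*\le\Big(1-\frac\mu L\Big)^k(F(x_0)-F^*)+\frac{L+C}\mu\,\delta,\qquad k\ge1 .$$

**Proof.** Theorem 2 gives (i)⇒(ii). Substituting (ii) into (4) and iterating gives (iii). Taking $k=1$ in (iii) gives (i). ∎

For $\delta=0$ this is a dichotomy. Either the proximal gradient method converges linearly on the class, or no $N$-step method, for any $N$, is guaranteed to remove even one percent of the initial gap.

We next show that the estimate is sharp in order for convex problems. Let $\mu(\mathcal C)\ge0$ be the largest constant for which (3) holds on $\mathcal C$. Let $N(\mathcal C)\le\infty$ be the least $N\ge1$ for which some $N$-step method always halves the gap.

**Theorem 3.** *Let $\nu=\delta=0$ and $\sigma\le L/2$.*

*(i) Every $\sigma$-stable class satisfies*
$$\frac13\sqrt{\frac L\sigma}\,\ln\frac\sigma{10\,\mu(\mathcal C)}-1\le N(\mathcal C)\le6\sqrt{\frac L{\mu(\mathcal C)}} .$$

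*(ii) For every $\mu\in(0,\sigma]$ there is a $\sigma$-stable class with $\mu(\mathcal C)=\mu$ and*
$$N(\mathcal C)\le5\sqrt{\frac L\sigma}\,\Big(5+\log_2\frac\sigma\mu\Big).$$

By (i), a stable convex class has the complexity $O(\sqrt{L/\sigma})$ of strongly convex problems if and only if $\mu(\mathcal C)=\Omega(\sigma)$. The upper bound in (i) is the known restart estimate [3]. The method in (ii) follows the idea of alternating long and short steps from [16].

**Proof.** (i) Here $t=\sqrt{\sigma/L}\le1/\sqrt2$, so $\ln q\le3t$. Theorem 2 gives $\mu(\mathcal C)\ge\sigma/(10q^{N+1})$ whenever $N$ steps suffice. This is the lower bound.

For the upper bound, let $\mu=\mu(\mathcal C)>0$. Let $x_k$ be the proximal gradient iterates, $\Delta_k=F(x_k)-F^*$ and $D_k=\mathcal D_g(x_k,L)$. Strong convexity of the auxiliary problem gives $D_k\ge L^2\|x_{k+1}-x_k\|^2$. By (3) and (4), as long as $\Delta_k>0$,
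$$\|x_{k+1}-x_k\|\le\frac{D_k}{L\sqrt{D_k}}\le\frac{2(\Delta_k-\Delta_{k+1})}{\sqrt{2\mu\Delta_k}}\le\sqrt{\frac8\mu}\,\big(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\big).$$
Thus $\|x_k-x_0\|^2\le8\Delta_0/\mu$ for all $k$, and $\Delta_k\to0$. Put $u=x_k$ in (13) and let $k\to\infty$. After $N$ steps of FISTA the gap is at most $16L\Delta_0/(\mu(N+1)^2)$. This is at most $\Delta_0/2$ once $N+1\ge\sqrt{32L/\mu}$.

(ii) Let $\mathcal C$ consist of all rigid motions of $P_\mu\oplus Q$, where $P_\mu$ is the function $\mu x^2/2$ on $\mathbb R$ and $Q$ is $\sigma$-strongly convex. This class is stable. Each $Q$ satisfies (3) with constant $\sigma$, and $P_\mu$ satisfies it with equality for $\mu$. Hence $\mu(\mathcal C)=\mu$.

Let $T$ be the map given by $\lceil4\sqrt{L/\sigma}\rceil$ steps of FISTA. By (13), each summand satisfies
$$F(Tz)\le F(u)+\frac\sigma8\|u-z\|^2\qquad\forall u. \tag{15}$$
On $Q$, the map $T$ therefore reduces the distance to the minimizer by a factor of at least two. On $P_\mu$, it is multiplication by a known number $p$. Minimizing over $u$ in (15) gives $p^2\le\sigma/(\sigma+4\mu)$, so
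$$1-p\ge\frac{1-p^2}2\ge\frac{2\mu}{5\sigma}.$$

Compute $z=(Tx_0-px_0)/(1-p)$. This point solves $P_\mu$ exactly. If $R$ is the initial distance to the minimizer in $Q$, the corresponding distance for $z$ is at most $3R/(2(1-p))\le4\sigma R/\mu$.

Now apply $T$ another $\lceil\log_2(4\sigma/\mu)\rceil+1$ times. By (15), the final gap is at most $\sigma R^2/8$. The initial gap was at least $\sigma R^2/2$. Counting the steps gives the stated bound. ∎

## 4. Randomized Methods and Classes Generated by One Problem

The first extension combines the chain with the standard random rotation argument (see, e.g., [17]).

**Theorem 4.** *Let $\mathcal C$ be a $\sigma$-stable class with $g=0$ and $\delta=0$, and fix any $\eta>0$. Call an oracle admissible if at each query $x$ it returns $f(x)$ with error at most $\eta\|x-x_0\|^2$ and $\nabla f(x)$ with error at most $\eta\|x-x_0\|$. Suppose that a randomized method with at most $N$ calls achieves (5) with probability at least $1/2$, for every problem in $\mathcal C$, every starting point and every admissible oracle. Then (14) holds.*

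**Proof.** Fix $P\in\mathcal C$ and $x_0$. Use the problem (12) with a uniformly random isometry $U$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Denote the queries by $z_0,\dots,z_{N-1}$ and the output by $z_N$. Put
$$v_j=\Pi_jU^*z_j,\qquad e_j=U^*z_j-v_j,$$
and answer the query $z_j$ with $\frac L2\|z_j\|^2+h(v_j)$ and $Lz_j+U\nabla h(v_j)$.

By (10), $z_j$ is determined by the random seed and by $U|_{V_j}$. Given these, the rest of $U$ is a uniform isometry into $(UV_j)^\perp$. The conditional mean of $\|e_j\|^2$ is thus at most $\|z_j\|^2\dim E/(d-\dim E)$.

Fix $0<c\le\min\{\eta,L/2\}$. By Markov's inequality, with probability tending to one as $d\to\infty$,
$$(L+\nu)\|e_j\|\le c\|z_j\|,\qquad j=0,\dots,N. \tag{16}$$

The gradient of $h$ is $(L+\nu)$-Lipschitz, and $\nabla h(0)\perp e_j$ by (10). So (16) implies
$$\|\nabla h(v_j+e_j)-\nabla h(v_j)\|\le c\|z_j\|,\qquad|h(v_j+e_j)-h(v_j)|\le c\|z_j\|^2 .$$
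The answers are therefore admissible while (16) holds. Let the oracle switch to exact answers if it ever fails. On the event (16),
$$\hat F(z_N)\ge\Big(\frac L2-c\Big)\|z_N\|^2+h(v_N)\ge\varphi(v_N)-c\|v_N\|^2 .$$
For large $d$ this event meets the event of success. Hence
$$(1-\rho)(F(x_0)-F^*)\le-\inf_{V_N}\big(\varphi-c\|\cdot\|^2\big).$$

For $(x,u)\in V_N$ we have $\|u\|^2\ge A(u)\ge b\|x\|^2$, and $\sigma b>\nu$. Thus the form $\sigma\|u\|^2-\nu\|x\|^2$ is positive definite on $V_N$, and $\varphi$ is strongly convex there. We may therefore let $c\to0$. Inequality (11) and the second inequality in (7) then give (14). ∎

The second extension uses no strongly convex summands. Let $P$ be one problem on $\mathbb R^m$ with an $L$-Lipschitz gradient and $\delta=0$. A *copy* of $P$ is a pair
$$\tilde f(y)=s^2\big[f(x+y/s)-f(x)\big]+\langle v,y\rangle,\qquad\tilde g(y)=s^2\big[g(x+y/s)-g(x)\big]-\langle v,y\rangle,$$
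where $x\in\operatorname{dom}g$, $s>0$ and $v\in\mathbb R^m$. Let $\mathcal C(P)$ consist of all finite direct sums of copies, with any number of unused variables, in arbitrary orthonormal coordinates. These problems are started at $0$.

In the next theorem an oracle call at $z$ returns either $(f(z),\nabla f(z))$, or $(p,g(p))$ with $p=\operatorname{prox}_{\gamma g}(z)$. Apart from these answers, the method knows only $P$, the dimension and the initial gap.

**Theorem 5.** *A deterministic method with a number of calls bounded independently of the dimension can guarantee (5) on $\mathcal C(P)$ for some $\rho<1$ if and only if $P$ satisfies (3) for some $\mu>0$.*

The proof encodes oracle answers by Gram matrices, as in performance estimation [18].

**Proof.** Passing to a copy multiplies both $\mathcal D_g$ and the gap by $s^2$, and both quantities add over direct sums. So sufficiency follows from (4).

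For necessity, suppose that (3) fails for every $\mu>0$. Consider any $\rho<1$ and any method with $N$ calls.

*Records.* A *plan* of length $k$ prescribes $k$ calls. For each call it gives the type, the parameter $\gamma$, and the query point as a linear combination of the earlier vector answers. For a proximal call we regard $z-p$ as the vector answer.

The *record* $R_k(I)$ of a sum of copies $I$ consists of its initial gap, its $k$ scalar answers and the Gram matrix of its vector answers under the plan. Records add over direct sums, and a dilation by $s$ multiplies a record by $s^2$. For a fixed plan, the records therefore form a convex cone $\mathcal K_k$, with the empty sum giving $0$. In particular $\mathcal K_0=[0,\infty)$.

If the plan is extended by one call, $\mathcal K_k$ is a linear image of $\mathcal K_{k+1}$. Linear maps take relative interiors onto relative interiors [19, Theorem 6.6]. So every point of $\operatorname{ri}\mathcal K_k$ extends to a point of $\operatorname{ri}\mathcal K_{k+1}$.

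By Carathéodory's theorem, each point of $\mathcal K_N$ is the record of a sum of at most $\ell=1+N+N(N+1)/2$ copies.

*Almost invisible copies.* Since (3) fails, there are copies $I_j=(f_j,g_j)$ with gap $1$ and $\mathcal D_{g_j}(0,L)\to0$. Let $y_j$ be the proximal gradient step from $0$. It does not depend on $v$, so we may choose $v$ to make $\nabla f_j(0)=-Ly_j$. Then $y_j$ minimizes $g_j$, and
$$\mathcal D_{g_j}(0,L)=L^2\|y_j\|^2-2L\min g_j,\qquad\min g_j\le0 .$$
Thus $y_j$, $\nabla f_j(0)$ and $\min g_j$ tend to zero.

If $z_j\to0$, then $f_j(z_j)\to0$ and $\nabla f_j(z_j)\to0$. Moreover, $p_j=\operatorname{prox}_{\gamma g_j}(z_j)$ satisfies
$$\|p_j-y_j\|\le\|z_j-y_j\|,\qquad0\le g_j(p_j)-\min g_j\le\frac{\|z_j-y_j\|^2}{2\gamma}.$$
By induction, all answers of $I_j$ under any fixed plan tend to zero. Hence $R_N(I_j)\to e=(1,0,\dots,0)$. Also, the gap of $I_j$ at any points $z_j\to0$ is at least $1-o(1)$.

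*The adversary.* Take $d=(\ell+1)m+2N+1$ and $\varepsilon>0$ with $\rho(1+\varepsilon)<1$. Announce the gap $1+\varepsilon$, and put $r_0=\varepsilon\in\operatorname{ri}\mathcal K_0$.

Suppose that vector answers $w_1,\dots,w_k$ have been given according to a record $r_k\in\operatorname{ri}\mathcal K_k$. Write the projection of the next query onto their span as a linear combination of them, and use its coefficients to extend the plan. Extend $r_k$ to $r_{k+1}\in\operatorname{ri}\mathcal K_{k+1}$.

Return the scalar prescribed by $r_{k+1}$ and a vector $w_{k+1}$ with the prescribed inner products. Choose its component orthogonal to $w_1,\dots,w_k$ to be orthogonal to all queries so far. This is possible because the new Gram matrix is positive semidefinite and $d>2N$.

*Realization.* After the last call, the plan and the output $\hat x$ are fixed. The vectors $e-R_N(I_j)$ lie in the linear span of $\mathcal K_N$ and tend to zero. For large $j$ we therefore have
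$$r_N+e-R_N(I_j)=R_N(J_j)$$
for a sum $J_j$ of at most $\ell$ copies. The problem $J_j\oplus I_j$ has gap $1+\varepsilon$, and it has the scalar answers and the Gram matrix shown to the method.

Embed its space isometrically in $\mathbb R^d$. Send its vector answers to $w_1,\dots,w_N$, and send their orthogonal complement to directions orthogonal to all queries, all answers and $\hat x$. The resulting problem belongs to $\mathcal C(P)$ and reproduces every answer.

The $I_j$-component of $\hat x$ is a linear combination of the answers of $I_j$, with coefficients independent of $j$. It tends to zero, so the final gap is at least $1-o(1)$. For large $j$ this exceeds $\rho(1+\varepsilon)$, and (5) fails. ∎

In Theorem 5 the constant $\mu$ cannot be bounded below in terms of $N$, $\rho$ and $L$. For a quadratic with only the eigenvalues $\mu$ and $L$, two proximal gradient steps of lengths $1/L$ and $1/\mu$ solve every problem in $\mathcal C(P)$. The strongly convex summands are what make Theorem 2 quantitative.

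## Conclusion

On stable classes of composite problems, gradient dominance up to the oracle error is equivalent to the existence of a deterministic first-order method with a dimension-free linear estimate. Adaptive steps, momentum and long steps can improve the constants, but they cannot enlarge the family of stable classes on which such an estimate holds. For stable convex classes with Lipschitz gradients, the same condition determines when the accelerated rate of strongly convex optimization is attainable.

The results concern black-box access to both $f$ and $g$. They do not cover methods that use full Hessians or an explicit formula for $g$. Randomized methods are treated only for smooth problems and with a positive tolerance to oracle errors. We do not know whether that tolerance can be removed.
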